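# The Sign of the Adjoint State at Singular Contact Points and Path-following for Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimal control of the obstacle problem for the Laplacian is studied in two and three dimensions. The control cost is quadratic and there are no control constraints. The upper obstacle is smooth, strictly subharmonic, and positive on the boundary. Nothing is assumed about the contact set or the sign of the adjoint state. In the plane, every local solution is shown to satisfy a sign condition on the adjoint state at every singular point of the free boundary. This condition does not follow from strong stationarity. In three dimensions it holds except at ordinary double points, and the exception occurs. Conversely, if a strongly stationary point satisfies the condition strictly, then nearby stationary points of the Moreau–Yosida regularizations obey a Gårding-type inequality, uniformly in the penalty parameter. If in addition the state cost is sufficiently convex, the point is the unique global solution and the limit of a continuously differentiable path.

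**Keywords.** Obstacle problem, optimal control, optimality conditions, singular free boundary points, regularization, path-following.

# 1 Introduction, problem statement, regularization

The subject of this paper is the problem

$$\text{(P)}\qquad\begin{cases}\min\ J(u)=g(y)+\frac12\|u\|^2\quad\text{over }u\in L^2(\Omega),\text{ where }y\in H^1_0(\Omega)\text{ solves}\\ -\Delta y+\lambda=u,\quad y\le\psi,\quad\lambda\ge0,\quad\lambda(\psi-y)=0.\end{cases}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and we write $y=S(u)$. A weight in front of the control cost can be absorbed in $g$.

**First order necessary condition**

Let $u^*$ be a local solution with state $y^*$, multiplier $\lambda^*$, and contact set $\Lambda=\{y^*=\psi\}$. By Mignot's theorem [16], see also [6, Theorem 2.8], it is *strongly stationary*. That is, there are $p^*\in H^1_0(\Omega)$ and $\mu^*\in H^{-1}(\Omega)$ with

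$$u^*=p^*,\qquad-\Delta p^*+\mu^*+g'(y^*)=0,\qquad\lambda^*p^*=0,\qquad p^*\ge0\text{ q.e. on }\Lambda,\tag{1.1}$$

$$\langle\mu^*,\phi\rangle\ge0\quad\text{for all }\phi\in H^1_0(\Omega)\text{ with }\phi\ge0\text{ q.e. on }\Lambda\text{ and }(\lambda^*,\phi)=0,\tag{1.2}$$

where q.e. means up to a set of capacity zero.

For computations, (P) is replaced by

$$(\mathrm P_c)\qquad\min\ J_c(u)=g(y)+\tfrac12\|u\|^2\quad\text{subject to}\quad-\Delta y+\max\nolimits_c(c(y-\psi))=u,$$

where $\max_c$ is a smoothing of $\max(0,\cdot)$. Its stationary points satisfy $u_c=p_c$ and $-\Delta p_c+c\max_c'(c(y_c-\psi))p_c+g'(y_c)=0$. Kunisch and D. Wachsmuth [13] proved that the solutions form a differentiable path for large $c$. Besides coercivity they assume that, for all controls near $u^*$,

$$p_c\ge0\quad\text{on }\{\max\nolimits_c''(c(y_c-\psi))>0\}.\tag{1.3}$$

Sign or size conditions on the adjoint state also enter the sufficient optimality conditions of [1, 6, 14]. Christof and G. Wachsmuth [6] showed by examples that they cannot simply be dropped, and left the analysis of the underlying curvature effects open.

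We ask which part of (1.3) is really needed, and whether optimality provides that part. Both questions are decided on the *singular set*

$$\Sigma=\{x_0\in\Lambda:\ |\Lambda\cap B_r(x_0)|=o(r^n)\text{ as }r\to0\},$$

which for obstacle problems can be very irregular even with smooth data [19]. Let $\operatorname{avg}$ denote the integral mean, set $\Theta(x_0,r)=r^{-1}\operatorname{avg}_{B_r(x_0)}p^*$, and consider

$$\text{(N)}\quad\liminf_{r\to0}\Theta(x_0,r)\ge0,\qquad\qquad\text{(S)}\quad\limsup_{r\to0}\Theta(x_0,r)>0.$$

If $p^*$ vanishes on a thin part of $\Lambda$, these conditions concern the sum of its two one-sided slopes. Under the standing assumptions below we prove the following.

1. For $n=2$, every local solution satisfies (N) at every $x_0\in\Sigma$. For $n=3$, (N) can fail only where two $C^2$ sheets of the free boundary touch nondegenerately (Theorem 5.3). This does happen for a global solution (Section 7.1).
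2. If a strongly stationary point satisfies (S) on $\Sigma$, then (1.3) holds at nearby stationary points of $(\mathrm P_c)$, $c$ large, up to a term $Y\cdot\nabla(\psi-y_c)$ with a fixed vector field $Y$. This term is of lower order. If $g$ is sufficiently convex, the point is the global solution and the path exists (Theorems 6.2 and 6.3).

Thus in the plane, apart from the borderline case $\Theta\to0$, condition (N) is exactly what strong stationarity lacks (Corollary 6.4).

The regularity theory of the obstacle problem [3, 4, 17, 18] and its generic refinements [8] treat a prescribed right-hand side. Here the right-hand side is the adjoint state. It depends on the unknown contact set, changes sign, and is not known in advance to be continuous. Optimality has been used to restrict free boundary singularities in bilinear control problems [7] and in a planar fourth order Alt–Caffarelli problem [15].

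Several of our tools are adapted from earlier work. Lemma 2.3 follows the argument for directional monotonicity in [18, Chapter 4]. Proposition 2.5 uses the computation behind the two-phase monotonicity formula [2, 5, 21]. The second blow-up in Section 4 is in the spirit of Figalli and Serra [9]. The test function in Lemma 4.2 was suggested by the integration by parts of Franceschini and Savin [10] for the thin obstacle problem. Rellich's identity and logarithmic cut-off functions are classical.

The paper is organized as follows. Section 2 shows that the adjoint state has a local sign after a derivative of $\psi-y^*$ is added, except in the borderline case. Sections 3 and 4 analyze points where this sign is negative, and Section 5 proves the necessary condition. Section 6 treats the path, and Section 7 contains two examples.

## Standing assumptions

(A.i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain that is convex or of class $C^{1,1}$.

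(A.ii) $\psi\in C^4(\bar\Omega)$, $\psi>0$ on $\partial\Omega$, and $f:=\Delta\psi>0$ on $\bar\Omega$.

(A.iii) $g\in C^2(L^2(\Omega))$, and $g'$ maps $L^\infty(\Omega)$ continuously into itself.

These assumptions cover $g(y)=\frac1{2\alpha}\|y-y_d\|^2$ with $\alpha>0$ and $y_d\in L^\infty(\Omega)$, and both numerical examples of [13].

## Assumptions on the smooth approximation of max

(B.i) $(c,x)\mapsto\max_c(x)$ is of class $C^2$ and convex in $x$.

(B.ii) $\max_c(x)=\max(0,x)$ for $|x|\ge1/(2c)$.

## 1.1 Preliminary results

Throughout, $u^*$ is strongly stationary. We write $p,\mu,\lambda$ without stars and put $w=\psi-y^*\in H^2(\Omega)$ and $b=g'(y^*)\in L^\infty(\Omega)$. The set $\Lambda$ is compact in $\Omega$, and $\lambda=(f+p)\chi_\Lambda$. Hence (1.1) gives

$$p=0\text{ a.e. on }\Lambda,\qquad\lambda=f\chi_\Lambda,\qquad\Delta w=f+p-\lambda,\qquad\Delta p=\mu+b.\tag{1.4}$$

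For $h\in L^2(\Omega)$ let $\tilde\lambda$ be the multiplier belonging to $u^*+h$, and let $e=y^*-S(u^*+h)$. Then $\Delta e=h+\lambda-\tilde\lambda$, $e\ge0$ on $\Lambda$, and $\|e\|_{L^\infty}\le C\|h\|$. Moreover, $w+e$ and its gradient vanish a.e. on $\{\tilde\lambda>0\}$. Let $Y$ be a Lipschitz field with compact support. Testing with $p$, $e$, and $Y\cdot\nabla e$ yields

$$J(u^*+h)-J(u^*)=\tfrac12\|h\|^2+r_g(y^*,e)+(p,\tilde\lambda)+\langle\mu,e\rangle,\tag{1.5}$$

$$\|\nabla e\|^2+(\lambda,e)+(\tilde\lambda,w)=-(h,e),\tag{1.6}$$

$$(\lambda,Y\cdot\nabla e)+(\tilde\lambda,Y\cdot\nabla w)=(\Delta e-h,Y\cdot\nabla e),\qquad|(\Delta e,Y\cdot\nabla e)|\le C\int|DY||\nabla e|^2.\tag{1.7}$$

Here $r_g(y,e)=g(y-e)-g(y)+(g'(y),e)$. The expansion (1.5) is [6, Lemma 3.1]. All three terms on the left of (1.6) are nonnegative.

We use the following known facts, see [3, 4, 12, 17, 18].

**Proposition 1.1.** *Let $v\ge0$ solve $\Delta v=F\chi_{\{v>0\}}$ near $0\in\partial\{v>0\}$, with $F$ positive and Hölder continuous.*

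*(a) If $\{v=0\}$ has density zero at $0$, then $v=P+o(|x|^2)$ for a quadratic form $P\ge0$ with $\Delta P=F(0)$.*

*(b) Otherwise, after a rotation, $v=\frac12F(0)(x_n)_+^2+o(|x|^2)$, and $\{v=0\}$ is locally the subgraph of a $C^{1,\beta}$ function for some $\beta>0$. This function is $C^2$ if $F$ is $C^{1,\beta}$ on the closure of $\{v>0\}$.*

*(c) Solutions on $\mathbb R^n$ with constant $F$ and quadratic growth are convex.*

**Lemma 1.2.** *There is $\varepsilon_0>0$ with the following property. If $0\le z\in H^1(B_r)$, $\Delta z\ge L\chi_{\{z>0\}}$ with $L>0$, and $\operatorname{avg}_{B_r}z\le\varepsilon_0Lr^2$, then $z=0$ in $B_{r/4}$.*

*Proof.* Subharmonicity gives $z\le2^n\varepsilon_0Lr^2$ in $B_{r/2}$. The function $\theta=\frac L{2n}(|x|-r/4)_+^2$ satisfies $\Delta\theta\le L$, and $\theta\ge z$ on $\partial B_{r/2}$ if $\varepsilon_0$ is small. Testing with $(z-\theta)_+$ gives $z\le\theta$. □

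# 2 The sign of a contact point

Fix a point of $\Lambda$ and move it to the origin. For $X\in\mathbb R^n$ and $L\in\mathbb R$ let $\ell(x)=1-\frac12X\cdot x$ and

$$\hat p=\ell p+X\cdot\nabla w+Lw,\qquad\hat\mu=\ell\mu-X\cdot\nabla\lambda-L\lambda,\qquad\hat b=\ell b+X\cdot\nabla f+L(f+p).\tag{2.1}$$

Then $\Delta\hat p=\hat\mu+\hat b$ by (1.4). The factor $\ell$ is chosen to cancel the term $X\cdot\nabla p$, which need not be bounded.

**Lemma 2.1.** *We have $p\in L^\infty(\Omega)$ and $w\in C^1(\Omega)$. Let $\sigma=\pm1$. On every open subset of $\Omega$ where $\ell>0$,*

$$\Delta(\sigma\hat p)_+\ge\sigma\hat b\,\chi_{\{\sigma\hat p>0\}}.\tag{2.2}$$

*If $\sigma\hat p\ge0$ on this set, then $\sigma(\hat\mu+\hat b\chi_\Lambda)$ is a nonnegative measure there, supported in $\Lambda$.*

*Proof.* Let $0\le\phi\in C_c^\infty$ and $\phi_k=\phi\min(1,k(\sigma\hat p)_+)$. Since $\phi_k$ and $\nabla\phi_k$ vanish a.e. on $\Lambda$, we have $\langle\hat\mu,\phi_k\rangle=\langle\mu,\ell\phi_k\rangle$. By (1.2) this is nonnegative. For $\sigma=-1$ it is zero, because then $\phi_k=0$ q.e. on $\Lambda$. Testing $\Delta\hat p=\hat\mu+\hat b$ with $\sigma\phi_k$ and letting $k\to\infty$ gives (2.2).

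We apply this first with $X=0$, $L=0$. It gives $\Delta p_\pm\ge-C$, hence $p\in L^\infty$ and $w\in C^1$. So $\nabla w=0$ everywhere on $\Lambda$, and the argument is justified for all $X,L$. The last assertion follows from (2.2), since $\hat b=\Delta\hat p=0$ a.e. on $\{\hat p=0\}\setminus\Lambda$. □

The bounded subsolutions $p_\pm$ have upper semicontinuous representatives for which every point is a Lebesgue point. This defines $p(0)$, and $\sup_{B_r}p_\pm\to p_\pm(0)$. By Harnack's inequality and gradient estimates, $w\le C\operatorname{dist}(\cdot,\Lambda)^2$ and $|\nabla w|\le C\operatorname{dist}(\cdot,\Lambda)$ near $\Lambda$. For $r_k\to0$, the functions $w(r_kx)/r_k^2$ therefore subconverge in $C^1_{loc}$ to a *blow-up* $w_0$. If $0\in\Sigma$, then $\Delta w_0=f(0)+p(0)$, so $w_0$ is a nonnegative quadratic form.

**Definition 2.2.** The point $0\in\Lambda$ *has sign* $\sigma\in\{1,-1\}$ if there are $X\in\mathbb R^n$ and $L>0$ such that, a.e. near $0$,

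$$\sigma(\ell p+X\cdot\nabla w)\ge Lw,\qquad Lf\ge2|\ell b+X\cdot\nabla f|+2.\tag{2.3}$$

A point may have both signs, or none. The next lemma shows that a sign can be read off from a single blow-up.

**Lemma 2.3.** *The point $0\in\Lambda$ has sign $\sigma$ in each of the following cases.*

*(a) $p(0)=0$, and there are $r_k\to0$ and $M_k\to0$ with $\inf M_k/r_k>0$ such that $p(r_kx)/M_k\to p_0$ in $L^1(B_1)$, $w(r_kx)/r_k^2\to w_0$, and*

$$\sigma(p_0+\xi\cdot\nabla w_0)\ge\delta w_0\quad\text{in }B_1\quad\text{for some }\xi\in\mathbb R^n,\ \delta>0.\tag{2.4}$$

*(b) $\sigma p(0)>0$.*

*Proof.* (a) Take $X=M_k\xi/r_k$ and $L=\delta M_k/r_k^2$. On $B_{r_k}$ we have $\ell\to1$ and $1+|\ell b+X\cdot\nabla f|=o(L)$. Let $z=(Lw-\sigma(\ell p+X\cdot\nabla w))_+$. Then $\operatorname{avg}_{B_{r_k}}z=o(Lr_k^2)$ by (2.4). For large $k$,

$$f+p\ge f(0)/2\quad\text{on }\{z>0\}\cap B_{r_k}.\tag{2.5}$$

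Hence (2.2) gives $\Delta z\ge\frac14Lf(0)\chi_{\{z>0\}}$, and Lemma 1.2 applies.

(b) Argue in the same way with $M_k=1$, $\xi=0$, and $\delta$ so small that $Lw\le\min(|p(0)|,f(0)/4)$ on $B_{r_k}$. For $\sigma=1$, (2.5) follows from $p_-(0)=0$. For $\sigma=-1$, it follows from $p>-Lw$ on $\{z>0\}$. □

**Lemma 2.4.** *Every point of $\Lambda\setminus\Sigma$ has both signs. Near every point of $\partial\Lambda\setminus\Sigma$, the set $\Lambda$ is the subgraph of a $C^2$ function.*

*Proof.* The claim is trivial at interior points. Let $0\in\partial\Lambda\setminus\Sigma$. Then $p(0)=0$ by (1.4). Some blow-up solves $\Delta w_0=f(0)\chi_{\{w_0>0\}}$ and has a contact set of positive measure. By the usual nondegeneracy estimate, $0$ lies on its free boundary. Proposition 1.1(b),(c) and a diagonal argument give radii $r_k$ for which the blow-up of $w$ is $\frac12f(0)(x_n)_+^2$.

With $M_k=(r_k+\sup_{B_{r_k}}|p|)^{1/2}$ we obtain $p_0=0$, and (2.4) holds with $\xi=\sigma e_n$ for both $\sigma$. Consequently $|p|\le C|\nabla w|\le C\operatorname{dist}(\cdot,\Lambda)$, so $p$ is Lipschitz near $0$. Proposition 1.1(b) gives a $C^{1,\beta}$ boundary. As $\Delta p=b$ outside $\Lambda$, the function $p$ is $C^{1,\beta}$ up to this boundary, which is therefore $C^2$. □

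**Proposition 2.5.** *If $0\in\Sigma$ and $\limsup_{r\to0}\sigma\Theta(0,r)>0$, then $0$ has sign $\sigma$.*

*Proof.* All blow-ups of $w$ are even, so $\operatorname{avg}_{B_r}\nabla w=o(r)$. By (2.3) the point cannot have sign $-\sigma$, and it suffices to show that it has some sign. By Lemma 2.3(b) we may assume $p(0)=0$.

*Step 1: almost monotonicity.* For $0\le v\in H^1$ put

$$I(v,r)=\int_{B_r}|\nabla v|^2|x|^{2-n},\qquad T(v,r)=r^{1-n}\int_{\partial B_r}\Big(rv\,\partial_rv+\frac{n-2}2v^2\Big).$$

If $\Delta v\ge-C$, then $\Delta(v^2/2)\ge|\nabla v|^2-Cv$. This gives, for a.e. $r$,

$$I(v,r)\le T(v,r)+Cr^2\sup_{B_r}v,\qquad I(v,r)\le C\big(r^2+\sup_{B_{2r}}v\big)^2.\tag{2.6}$$

Write the Rayleigh quotient of $v(r\,\cdot)$ on the unit sphere as $\gamma(\gamma+n-2)$ with $\gamma\ge0$. Then

$$r\,\partial_rI-2\gamma T=r^{1-n}\int_{\partial B_r}(r\partial_rv-\gamma v)^2\ge0.\tag{2.7}$$

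For two nonzero, nonnegative $H^1$ functions on the sphere whose product vanishes, the Friedland–Hayman inequality states that $\gamma_++\gamma_-\ge2$. Equality holds only for multiples of $(x\cdot\eta)_\pm$ with a unit vector $\eta$, see [11] and [18, Chapter 2].

Let $I_\pm=I(p_\pm,\cdot)$ and $\mathcal F=r^{-4}I_+I_-$. Fix a small $r_0$ and put $M(r)=\sup_{B_r}|p|$ and $m(r)=1+\sup_{r\le s\le r_0}M(s)/s$. For a.e. $r$ there are $\theta_\pm\ge0$ with $\theta_++\theta_-=2$ and $rI_\pm'\ge2\theta_\pm T(p_\pm,r)$. This is also true if one trace vanishes, since the corresponding $T$ is then zero. With (2.6) we obtain

$$\mathcal F'(r)\ge-Cr^{-3}M(r)(I_++I_-)\ge-Cm(r)^3,\qquad r<r_0/2.\tag{2.8}$$

*Step 2: choice of a blow-up.* In both cases below, $p_k=p(r_k\,\cdot)/M_k$ is bounded in $L^\infty_{loc}\cap H^1_{loc}$. We pass to a subsequence with weak limit $p_0$ and blow-up $w_0$. The function $p_0$ is harmonic outside the subspace $\{w_0=0\}$.

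Suppose that $m$ is unbounded. Choose $r_k\to0$ with $M_k:=M(r_k)\ge r_km(r_k)/2$. Then $|p_k|\le2\max(1,|x|)$ and $\sup_{B_1}|p_k|=1$, so $p_0\ne0$ by the mean value inequality. By (2.8), $\mathcal F(Rr_k)\le Cm(r_k)^3$ for every $R\ge1$ and large $k$. Hence

$$R^{-4}I((p_k)_+,R)\,I((p_k)_-,R)=(r_k/M_k)^4\mathcal F(Rr_k)\to0,$$

and $p_0$ does not change sign.

Suppose that $m$ is bounded. Then $\mathcal F(0+)$ exists by (2.8). Choose $M_k=r_k\to0$ with $\inf\sigma\Theta(0,r_k)>0$, so that $p_0$ has nonzero mean on $B_1$. If $\mathcal F(0+)=0$, then again $p_0$ does not change sign.

If $\mathcal F(0+)>0$, let $\bar I_\pm$ be pointwise subsequential limits of the monotone functions $I((p_k)_\pm,\cdot)$. Then $\bar I_+\bar I_-=\mathcal F(0+)r^4$. The terms $T((p_k)_\pm,\cdot)$ converge as distributions in $r$. By lower semicontinuity, (2.7), and (2.6),

$$r\bar I_\pm'\ge r\,\partial_rI((p_0)_\pm,r)\ge2\gamma_\pm T((p_0)_\pm,r)\ge2\gamma_\pm\bar I_\pm\quad\text{for a.e. }r.$$

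Since $r\bar I_+'/\bar I_++r\bar I_-'/\bar I_-=4$, equality holds throughout and in the Friedland–Hayman inequality. Thus $p_0$ is homogeneous of degree one, and

$$p_0=a_+(x\cdot\eta)_+-a_-(x\cdot\eta)_-,\qquad a_\pm>0.\tag{2.9}$$

Here $a_+\ne a_-$, because the mean is nonzero.

*Step 3: verification of (2.4).* In the case (2.9), $p_0$ is not harmonic across $\eta^\perp$, so $w_0=\frac12f(0)(x\cdot\eta)^2$. Subtracting a multiple of $\eta\cdot\nabla w_0$ from $p_0$ leaves $\frac12(a_+-a_-)|x\cdot\eta|$, and (2.4) holds with one of the two signs.

Otherwise $p_0\neq0$ has one sign, say $p_0\ge0$. If $\{w_0=0\}$ has codimension at least two, it is removable, and $p_0$ is a positive constant. Then (2.4) holds with $\xi=0$. If $w_0=\frac12f(0)x_n^2$, then $p_0$ is positive in one half-space, say $\{x_n>0\}$. Hopf's lemma gives $p_0\ge2\varepsilon(x_n)_+$ in $B_1$ for some $\varepsilon>0$. Therefore $p_0-\varepsilon x_n\ge\varepsilon|x_n|$, which again implies (2.4). □

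# 3 Stability estimates

In this section we work under the following hypothesis. It is satisfied at every point of sign $-1$ of a local solution.

**(H1)** $u^*$ is a local solution, $0\in\Lambda$, and for some $X,L$ we have $q:=-\hat p\ge0$ and $\frac12\le\ell\le2$ in a ball $B_{4R}\Subset\Omega$.

By Lemma 2.1, in this ball

$$\Delta q=\nu-b_0,\qquad\nu=-\hat\mu-\hat b\chi_\Lambda\ge0,\qquad b_0=\hat b\chi_{\Omega\setminus\Lambda}.\tag{3.1}$$

Moreover $q=0$ q.e. on $\Lambda$, and $\nu\in H^{-1}$ annihilates all test functions with this property.

Nothing is known about the sign of $p$ outside $B_{4R}$. We therefore need perturbations that leave the state unchanged there.

**Lemma 3.1.** *Assume (H1), and let $h_0\in L^2(\Omega)$ be small and supported in $\bar B_R$. There is $h_1\in L^\infty(\Omega)$, vanishing in $B_R$, such that the functions $e,\tilde\lambda$ belonging to $h=h_0+h_1$ satisfy $h_1e\ge0$, $e=0$ outside $B_{2R}$, and*

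$$\int_{B_{2R}}q\tilde\lambda+\int e\,d\nu\le C\|h_0\|^2.\tag{3.2}$$

*Proof.* Let $e$ minimize

$$\tfrac12\|\nabla e\|^2+(h_0+\lambda,e)+K\|h_0\|\int_{\Omega\setminus B_R}|e|$$

over all $e\in H^1_0(\Omega)$ with $e\ge-w$. Its optimality system says that $e=y^*-S(u^*+h_0+h_1)$, where $h_1$ is a subgradient of the last term. In particular $|h_1|\le K\|h_0\|$ and $h_1e\ge0$. Comparison with zero gives $\|\nabla e\|\le C\|h_0\|$ with $C$ independent of $K$.

Since $(\lambda-\tilde\lambda)e\ge0$, Kato's inequality yields $\Delta|e|\ge K\|h_0\|\chi_{\{e\ne0\}}$ outside $\bar B_R$. Fix $K$ so large that Lemma 1.2 gives $e=0$ near $\partial B_{2R}$. Then $e=0$ outside $B_{2R}$ by the maximum principle. In that region $\tilde\lambda$ is concentrated on $\Lambda$, so $p\tilde\lambda=0$ there.

Let $Y=X/\ell$ on $B_{3R}$. By (2.1) and (3.1),

$$\int_{B_{2R}}\frac{q\tilde\lambda}\ell+\int\frac e\ell\,d\nu\le-(p,\tilde\lambda)-\langle\mu,e\rangle-(\tilde\lambda,Y\cdot\nabla w)-(\lambda,Y\cdot\nabla e)+C(\lambda,e)+C(\tilde\lambda,w).$$

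Local optimality and (1.5)–(1.7) bound the right-hand side by $C\|h\|^2\le C\|h_0\|^2$. Both integrands on the left are nonnegative, and (3.2) follows. □

For $\phi\in C_c^\infty(B_R)$ with $0\le\phi\le1$ set $h_\phi=2\nabla\phi\cdot\nabla q+q\Delta\phi-\phi b_0$, so that $\Delta(\phi q)=\phi\nu+h_\phi$. Testing (3.1) with $q|\nabla\phi|^2$ shows that

$$\|h_\phi\|^2\le C\int\big(q^2|D^2\phi|^2+q|\nabla\phi|^2+\phi^2\big).\tag{3.3}$$

**Lemma 3.2.** *Assume (H1). If $t>0$ and $t\|h_\phi\|$ is small, then*

$$\|(t\phi q-w)_+\|_{L^6}\le Ct^{3/2}\|h_\phi\|,\tag{3.4}$$

$$t\int\zeta\phi\,d\nu-\int\zeta\lambda\le Ct^{3/2}\|h_\phi\|\,\|\nabla\zeta\|\quad\text{for all }0\le\zeta\in C_c^\infty(B_R).\tag{3.5}$$

*The constants do not depend on $\phi$, $\zeta$, or $t$.*

*Proof.* Apply Lemma 3.1 to $h_0=sh_\phi$ with $s=\pm t$, and put $z=e-s\phi q$. Then

$$-\Delta z=\tilde\lambda-\lambda-h_1+s\phi\nu.$$

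We have $z=e\ge0$ q.e. on $\Lambda$ and $h_1z\ge0$. Where $\tilde\lambda>0$, we have $z=-w-s\phi q\le t\phi q$. Testing with $z$ therefore gives

$$\|\nabla z\|^2\le t\Big(\int\phi q\tilde\lambda+\int\phi e\,d\nu\Big)\le Ct^3\|h_\phi\|^2.$$

For $s=-t$ we have $z\ge t\phi q-w$, which proves (3.4). For $s=t$ we have $-\Delta z\ge t\phi\nu-\lambda$ in $B_R$, which proves (3.5). □

**Lemma 3.3.** *Under (H1), $q$ and $p$ are of class $C^{1/3}$ near $0$ and vanish on $\Lambda$ there.*

*Proof.* Fix $\phi$ with $\phi=1$ on $B_{R/2}$. For $x\in\Lambda\cap B_{R/4}$ and small $r$, (3.4) gives

$$t\operatorname{avg}_{B_r(x)}q\le Cr^2+Ct^{3/2}r^{-1/2}.$$

Take $t=r^{5/3}$. Since $\Delta q\ge-C$, we obtain $q\le C\operatorname{dist}(\cdot,\Lambda)^{1/3}$. Interior estimates outside $\Lambda$ prove the claim for $q$, and (2.1) proves it for $p$. □

# 4 Decay estimates at singular points

Throughout this section we assume (H1) and

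**(H2)** $0\in\Sigma$, and $\hat b>0$ a.e. near $0$.

Then $q$ is superharmonic and positive outside $\Lambda$ near $0$. By Lemma 3.3 and Proposition 1.1(a), $w=P+o(|x|^2)$.

**Lemma 4.1.** *After a rotation, $P=\frac12f(0)x_n^2$.*

*Proof.* If $P$ is definite, then $0$ is isolated in $\Lambda$. Since $\nu\in H^{-1}$ does not charge points, $q$ is superharmonic near $0$. This contradicts $q(0)=0$.

If $n=3$ and $\{P=0\}$ is a line, then near $0$ the set $\Lambda$ lies in an arbitrarily thin double cone around it. The first Dirichlet eigenvalue of the sphere with two small caps removed tends to zero with their radius. So the complement of a sufficiently thin cone carries a positive harmonic function that has zero boundary values and is homogeneous of degree less than $1/3$. By comparison, a positive multiple of it lies below $q$ near $0$. This contradicts Lemma 3.3. □

Write $x=(x',x_n)$ and $E=\{x_n=0\}$. Let $l$ be the affine function for which $\Delta(\frac12lx_n^2)$ is the first order Taylor polynomial of $f/\ell$. Note that $l(0)=f(0)$. Set

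$$v=w/\ell-\tfrac12l\,x_n^2,\qquad\hat\lambda=\lambda/\ell.$$

Then $v=o(|x|^2)$, and $v\ge0$ on $E$. A direct computation gives $\Delta(w/\ell)=(f-\lambda)/\ell-q/\ell^2+O(w)$, and hence

$$\Delta v=-\hat\lambda-q+O(|x|q+|x|^2).\tag{4.1}$$

**Lemma 4.2.** *For small $r$,*

$$\int_{B_r}\lambda\le Cr^{n+1},\qquad\nu(B_r)\le Cr^{n-1},\qquad\sup_{B_r}q\le Cr,\qquad\int_{E\cap B_r}v\,|x'|^{-n-2}\,dx'<\infty.$$

*Proof.* We construct one test function for which all unknown terms have the same sign. For $t=|x_n|$ and $\varepsilon>0$ let

$$\Pi(x',t)=\frac t{(|x'|^2+t^2)^{n/2}},\qquad H=\int_0^\infty e^{-s}\,\Pi(x',t+\varepsilon s)\,ds,\qquad\Psi=H-tH_t,\qquad\Phi=-2H_{tt}.$$

The function $H$ is harmonic for $t>0$, and $\varepsilon H_t=H-\Pi$. Since $\Psi_t=0$ on $E$, in $\mathbb R^n\setminus\{0\}$ we have

$$\Delta\Psi=\Phi,\qquad\Delta\Phi=\varrho\,dx'|_E,\qquad\varrho=-4H_{ttt}(x',0).$$

From $\Pi_t\le\Pi/t$ we get $\Psi>0$. Next,

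$$\Phi=\frac2\varepsilon\int_0^\infty e^{-s}\big(\Pi_t(x',t)-\Pi_t(x',t+\varepsilon s)\big)\,ds,\qquad\Pi_t=\frac{|x'|^2-(n-1)t^2}{(|x'|^2+t^2)^{n/2+1}}.$$

As a function of $t$, $\Pi_t$ decreases strictly while it is positive and stays negative after its zero. Hence $\Phi>0$ on the cone $\{nx_n^2\le|x'|^2\}\setminus\{0\}$, which contains $\Lambda\setminus\{0\}$ near $0$. Finally $\Pi_{tt}=0$ on $E$, so $\varrho=2\Phi(x',0)/\varepsilon>0$. As $\varepsilon\to0$, $\varrho\to12n|x'|^{-n-2}$.

Uniformly in $\varepsilon$ we have $|D^j\Psi|\le C|x|^{1-n-j}$ off $E$ for $j\le3$. For fixed $\varepsilon$, small $x$, and $j\le1$, integration in $s$ improves this to

$$|D^j\Phi|\le C_\varepsilon|x|^{-n-j},\qquad|D^j\Psi|\le C_\varepsilon|x|^{2-n-j}\big|\log|x|\big|.$$

Let $\eta_\delta$ be the product of a fixed cut-off function around $0$ and one that removes $B_\delta$. Test (4.1) with $\eta_\delta\Phi$ and (3.1) with $\eta_\delta\Psi$, and eliminate $\int\eta_\delta q\Phi$. Since $q\le C|x|^{1/3}$, this gives

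$$\int\eta_\delta\Phi\hat\lambda+\int\eta_\delta\Psi\,d\nu+\int_E\eta_\delta\varrho v\le C\int\eta_\delta\big(|x|^{4/3}|\Phi|+\Psi\big)+\mathcal R,$$

where

$$\mathcal R=-\int v\,(2\nabla\eta_\delta\cdot\nabla\Phi+\Phi\Delta\eta_\delta)-\int q\,(2\nabla\eta_\delta\cdot\nabla\Psi+\Psi\Delta\eta_\delta).$$

The integral on the right and the part of $\mathcal R$ that comes from the fixed cut-off are bounded uniformly in $\varepsilon$ and $\delta$. The part at scale $\delta$ tends to zero with $\delta$, because $v=o(|x|^2)$ and $q\le C|x|^{1/3}$. Thus the three nonnegative integrals on the left are bounded near $0$, uniformly in $\varepsilon$.

By scaling, $\Phi\ge\varepsilon^{-n-1}/C$ and $\Psi\ge\varepsilon^{1-n}/C$ on $\Lambda\cap(B_\varepsilon\setminus B_{\varepsilon/2})$. Summation over dyadic annuli proves the first two estimates. The second one and $q(0)=0$ bound the spherical means of $q$ by $Cr$, and the third follows from $\Delta q\ge-C$. Fatou's lemma gives the last one. □

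We also need a standard expansion lemma of Campanato type.

**Lemma 4.3.** *Let $s>0$ be noninteger, $0\le r_0<1$, and $V\in L^1(B_1)$. Suppose that $|\int V\Delta\zeta|\le Kr^{n+s-1}\|\nabla\zeta\|_{L^\infty}$ for all $r_0<r\le1$ and $\zeta\in C_c^\infty(B_r)$. Then there is a harmonic polynomial $U$ of degree less than $s$ with*

$$\operatorname{avg}_{B_r}|V-U|\le C(K+\|V\|_{L^1})\,r^s\qquad\text{for }r_0<r\le1.$$

*Proof.* In $B_r$, $\Delta V$ is the divergence of a vector measure of mass at most $Kr^{n+s-1}$. Subtracting its Newtonian potential leaves a harmonic function $V_r$ with $\operatorname{avg}_{B_r}|V-V_r|\le CKr^s$. Put $d_0=V_1$ and $d_j=V_{2^{-j}}-V_{2^{1-j}}$ for $2^{-j}>r_0$. Let $U_j$ be the Taylor polynomial of $d_j$ of degree $m=\lfloor s\rfloor$, and let $K'=C(K+\|V\|_{L^1})$. On $B_{2^{-i}}$, interior estimates give

$$\operatorname{avg}|d_j-U_j|\le K'2^{-js}2^{(j-i)(m+1)}\quad(j\le i),\qquad|U_j|\le K'2^{-js}2^{(j-i)m}\quad(j>i).$$

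Since $m<s<m+1$, the sum $U=\sum U_j$ has the required property. □

Define $q_r(x)=q(rx)/r$ and $v_r(x)=v(rx)/r^3$. Define measures by $\nu_r(D)=r^{1-n}\nu(rD)$ and $\lambda_r(D)=r^{-n-1}\int_{rD}\lambda$.

**Proposition 4.4.** *There is a cubic form $U=x_nQ(x')+\tau_0x_n^3$ with the following property. Every sequence $r\to0$ has a subsequence along which*

$$q_r\to a_+(x_n)_++a_-(x_n)_-\ \text{ in }L^2_{loc},\qquad v_r-U\to v_0=-\tfrac12A(x')|x_n|+\tau_1|x_n|^3\ \text{ in }L^1_{loc},$$

$$\nu_r\rightharpoonup(a_++a_-)\,dx'|_E,\qquad\lambda_r\rightharpoonup A\,dx'|_E.$$

*Here $a_\pm>0$, $\tau_1\in\mathbb R$, and $A$ is a nonnegative quadratic form.*

*Proof.* *Step 1: thickness of $\Lambda$.* By (4.1) and Lemma 4.2, $\int_{B_r}|\Delta v|\le Cr^{n+1}$. Apply Lemma 4.3 with $s=5/2$. The polynomial vanishes because $v=o(|x|^2)$. Since $\Delta v\le C|x|^2$, the mean value inequality gives $v\ge-C|x|^{5/2}$. On $\Lambda$ we have $v=-\frac12lx_n^2$. Hence, near $0$,

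$$|x_n|<C_1|x|^{5/4}\quad\text{on }\Lambda\setminus\{0\}.\tag{4.2}$$

*Step 2: the limit of $q_r$.* By (4.2) and Lemma 4.2, $\int\Pi\,d\nu<\infty$. Away from the origin, $\Delta\Pi=2|x'|^{-n}dx'|_E$. Testing (3.1) with $\eta_\delta\Pi$ and using $q\le C|x|$ shows that $q|x'|^{-n}$ is integrable on $E$ near $0$. So the traces of $q_r$ tend to zero in $L^1_{loc}(E)$.

By Caccioppoli's inequality, $q_r$ is bounded in $H^1_{loc}$. Any limit is nonnegative, harmonic off $E$, and zero on $E$. It therefore has the stated form, and the limit of $\nu_r$ is its Laplacian.

For large $K$ and small $\rho$, the function $x_n+Kx_n^{5/4}-2C_1|x|^{5/4}$ is subharmonic in $\{x_n>C_1|x|^{5/4}\}\cap B_\rho$ and nonpositive on the lateral boundary. By (4.2), a positive multiple of it lies below $q$. Hence $a_+>0$, and likewise $a_->0$.

*Step 3: the odd part of $v$.* Superscripts $o$ and $e$ denote odd and even parts in $x_n$. For $\zeta\in C_c^\infty(B_r)$, (4.2) gives $|\zeta^o|\le Cr^{5/4}\|\nabla\zeta\|_{L^\infty}$ on $\Lambda$. Thus Lemma 4.3 applies to $q^o$ with $s=5/4$, and $\operatorname{avg}_{B_r}|q^o-a^ox_n|\le Cr^{5/4}$ for some $a^o$. By (4.1), it then applies to $v^o+a^ox_n^3/6$ with $s=13/4$. As $v=o(|x|^2)$, we conclude that $v_r^o$ converges in $L^1_{loc}$ to an odd cubic form $U$.

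*Step 4: the even part of $v$.* Apply Lemma 4.3 to $v^e$ with $s=7/2$, $r_0=r$, and $K=Cr^{-1/2}$. This gives even harmonic polynomials $U_r$ of degree at most three with

$$\operatorname{avg}_{B_\rho}|v_r^e-U_r|\le C\rho^{7/2}\qquad\text{for }1<\rho<1/(Cr).$$

The Laplacians are bounded in $L^1_{loc}$. So $v_r^e-U_r$ is bounded in $W^{1,5/4}_{loc}$, and its trace is bounded in $L^1_{loc}(E)$. The trace of $v_r^e$ tends to zero by the last estimate of Lemma 4.2. An even harmonic polynomial is determined by its trace, so $U_r$ is bounded.

Hence $v_r^e$ subconverges to an even function $v_0$ with zero trace and growth of order at most $7/2$. It satisfies $\Delta v_0=-\lambda_0-\frac12(a_++a_-)|x_n|$, where $\lambda_0=\lim\lambda_r$ is supported in $E$. By odd reflection and Liouville's theorem, $v_0$ agrees in $\{x_n>0\}$ with an odd polynomial of degree at most three. So $v_0$ has the stated form with a polynomial $A$ of degree at most two, and $\lambda_0=A\,dx'|_E$. Finally, $A\ge0$ and $\lambda_0(B_\rho)\le C\rho^{n+1}$ force $A$ to be a quadratic form. □

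# 5 The necessary optimality condition

**Lemma 5.1.** *Under (H1) and (H2), every form $A$ in Proposition 4.4 has rank two. In particular $n=3$.*

*Proof.* Let $\phi,\zeta\in C_c^\infty(\mathbb R^n)$ with $0\le\phi\le1$, $\zeta\ge0$, and $\phi=1$ on the support of $\zeta$. Use (3.5) and (3.3) with $\phi(x/r)$, $\zeta(x/r)$, and $t=\tau r^2$. Dividing by $r^{n+1}$ and passing to the limit gives

$$\int_E\big(\tau(a_++a_-)-A\big)\zeta\,dx'\le C\tau^{3/2}\|x_nD^2\phi\|_{L^2(\mathbb R^n)}\|\nabla\zeta\|_{L^2(\mathbb R^n)}\quad\text{for all }\tau>0.\tag{5.1}$$

Suppose that $A$ has rank at most one. After a rotation, $A\le Cx_1^2$. Put $\xi=(x_1,x_n)$ and let $\rho$ be small. Take $\zeta=\zeta_0(\xi/\rho)$, where $\zeta_0$ is a cut-off function in the unit disc. Take $\phi=\theta(\log|\xi|/\log\rho)$, where $\theta$ is smooth, vanishes on $(-\infty,\frac12]$, and equals one on $[1,\infty)$. If $n=3$, multiply both by fixed nested cut-off functions of $x_2$. Then

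$$\|\nabla\zeta\|_{L^2}\le C,\qquad\|x_nD^2\phi\|_{L^2}^2\le C/|\log\rho|.$$

For $\tau=K\rho^2$ with a large fixed $K$, the left-hand side of (5.1) is at least $\rho^3$. The right-hand side is at most $C\rho^3|\log\rho|^{-1/2}$. This is impossible for small $\rho$. □

For $n=3$, we call $0\in\Lambda$ an *ordinary double point* if, locally and after a rotation,

$$\Lambda=\{\gamma_-(x')\le x_3\le\gamma_+(x')\},$$

where $\gamma_\pm\in C^2$ vanish at $0$ together with their gradients and $D^2(\gamma_+-\gamma_-)(0)$ is positive definite. Such a point is isolated in $\Sigma$.

**Lemma 5.2.** *Under (H1) and (H2), the origin is an ordinary double point.*

*Proof.* Put $d=x_3+Q(x')/f(0)$ and $W=\frac12(l+2\tau_0x_3)d^2$. Then $W=\frac12lx_3^2+U+O(|x|^4)$. We claim that $w=0$ on $\{d=0\}$ near the origin.

If not, there are $x^k\to0$ with $d(x^k)=0$ and $w(x^k)>0$. Let $r_k=|x^k|$. Along a subsequence, $\xi^k=x^k/r_k\to\xi\in E$, and

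$$\omega_k(x):=r_k^{-3}(w/\ell-W)(r_kx)\to v_0\quad\text{in }L^1_{loc}.$$

By Lemma 5.1, $A(\xi')>0$. Let $d_k(x)=d(r_kx)/r_k$, which tends to $x_3$ in $C^2_{loc}$. For $j=1,2$ set

$$z_{k,j}=\omega_k-j\,|x'-(\xi^k)'|^2+(K-j)d_k^2.$$

For large $k$ we have $r_k^{-3}W(r_kx)\ge Kd_k^2$ in $B_2$. So $z_{k,j}(x)>0$ implies $w(r_kx)>0$, and at such points $\Delta\omega_k\ge-C$ by (4.1). For a large fixed $K$, the functions $(z_{k,j})_+$ are therefore subharmonic in $B_2$.

On a small ball $B_{2\delta}(\xi)$ we have $v_0+Kx_3^2\le0$. Hence $(z_{k,1})_+\to0$ in $L^1$ on this ball, and so uniformly on $\bar B_\delta(\xi)$. It follows that $z_{k,2}<0$ on $\partial B_\delta(\xi)$ for large $k$. The maximum principle gives $z_{k,2}(\xi^k)\le0$, which means $w(x^k)\le0$. This proves the claim.

The functions $w\chi_{\{\pm d>0\}}$ now solve the obstacle problem separately, and their blow-ups are half-space solutions. By Lemma 3.3 and Proposition 1.1(b), their free boundaries are $C^{1,\beta}$ graphs $\gamma_\pm$ tangent to $E$. As in Lemma 2.4, they are $C^2$. The limit of $\lambda_r$ then gives $A(x')=\frac12f(0)D^2(\gamma_+-\gamma_-)(0)(x',x')$, and this form is definite. □

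**Theorem 5.3.** *Assume (A.i)–(A.iii), let $u^*$ be a local solution of (P), and let $x_0\in\Sigma$.*

*(i) If $n=2$, then*

$$\liminf_{r\to0}\frac1{r^{n+1}}\int_{B_r(x_0)}p^*\,dx\ge0.$$

*(ii) If $n=3$, then the same inequality holds or $x_0$ is an ordinary double point.*

*Proof.* Suppose that the inequality fails at $x_0=0$. By Proposition 2.5 the point has sign $-1$, so (H1) holds with $X,L$ from (2.3). By Lemma 3.3, $p$ is continuous near $0$ and $p(0)=0$. The second inequality in (2.3) now gives $\hat b\ge1$ near $0$, so (H2) holds. Lemmas 5.1 and 5.2 complete the proof. □

The next statement concerns the sign of $g'$ opposite to the one that guarantees (1.3).

**Corollary 5.4.** *Let $u^*$ be a local solution with $g'(y^*)>0$ a.e. in $\Omega$. If $n=2$, then $\partial\Lambda$ consists of finitely many disjoint closed $C^2$ curves. If $n=3$, it is a $C^2$ surface outside finitely many ordinary double points.*

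*Proof.* By (2.2), $p_+\in H^1_0(\Omega)$ is subharmonic, so $p\le0$. Thus (H1) and (H2) hold with $X=0$, $L=0$ at every singular point. Apply Lemmas 2.4, 5.1, and 5.2, and use the compactness of $\Lambda$. □

# 6 Existence of the path

In this section $u^*$ is only assumed to be strongly stationary. Write $\pi_c(s)=\max_c(-cs)$, $\delta_c=1/(2c^2)$, and $I_c=[-\delta_c,\delta_c]$. The function $\pi_c$ is convex and nonincreasing, and $\pi_c''$ vanishes outside $I_c$. At a stationary point of $(\mathrm P_c)$, the function $w_c=\psi-y_c$ satisfies

$$\Delta w_c=f+p_c-\pi_c(w_c),\qquad(\Delta-V_c)p_c=g'(y_c),\qquad V_c=-\pi_c'(w_c)\ge0.\tag{6.1}$$

We use the standard estimates for the regularized solution map $S_c$, see [14, 20]. For large $c$ it is uniformly Lipschitz from $L^2$ to $L^\infty$ and maps bounded sets of $L^2$ into a fixed bounded set of $H^2$. For $u$ in a bounded set of $L^\infty$, the penalty term is bounded in $L^\infty$ and $\|S_c(u)-S(u)\|_{L^\infty}\le C/c$.

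**Lemma 6.1.** *Let (S) hold at every point of $\Sigma$. There are $Y\in C_c^\infty(\Omega;\mathbb R^n)$ and $C$, determined by $\Omega,\psi,u^*,b$, such that*

$$p+Y\cdot\nabla w\ge-Cw,\qquad\mu-Y\cdot\nabla\lambda\ge-C\lambda\qquad\text{in }\Omega.\tag{6.2}$$

*Moreover, there are $c_0,\rho>0$ such that every stationary point of $(\mathrm P_c)$ with $c\ge c_0$ and $\|u_c-u^*\|\le\rho$ satisfies*

$$p_c+Y\cdot\nabla w_c\ge-C\operatorname{dist}(w_c,I_c)\qquad\text{in }\Omega.\tag{6.3}$$

*Proof.* By Lemma 2.4 and Proposition 2.5, every point of $\Lambda$ has sign $+1$. Fix one such point, with $X,L$ as in (2.3). Near it, $p+\ell^{-1}X\cdot\nabla w\ge0$, and Lemma 2.1 gives $\mu-\ell^{-1}X\cdot\nabla\lambda\ge-C\lambda$.

Consider any sequence of stationary points with $c\to\infty$ and $u_c\to u^*$ in $L^2$. Then $g'(y_c)\to b$ uniformly. Since $\Delta(p_c)_\pm\ge-\|b\|_{L^\infty}-1$, the functions $p_c$ are uniformly bounded, and $w_c\to w$ in $C^1_{loc}$. We have $p_-\le C|\nabla w|$ near the chosen point. The mean value inequality for $(p_c)_-$ thus gives $p_c\ge-f/2$ on a fixed small ball, for large $c$.

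Put $\hat p_c=\ell p_c+X\cdot\nabla w_c-L(w_c+\delta_c)$. By (B.i) and (B.ii), $\pi_c(s)-(s+\delta_c)\pi_c'(s)=O(1/c)$ uniformly in $s$. Hence (6.1) and (2.3) give, on this ball,

$$(\Delta-V_c)\hat p_c=\ell g'(y_c)+X\cdot\nabla f-L(f+p_c)+O(1/c)\le-\tfrac12.$$

So $z=(\hat p_c)_-$ satisfies $\Delta z\ge\frac12\chi_{\{z>0\}}$, and it tends to zero in $L^1$ by (2.3). Lemma 1.2 shows that $\hat p_c\ge0$ on a smaller fixed ball, for large $c$.

Cover $\Lambda$ by finitely many of these balls. Choose a subordinate partition of unity $\theta_i$ on a neighbourhood of $\Lambda$, and set $Y=\sum\theta_iX_i/\ell_i$. Summation proves all three inequalities on that neighbourhood. Outside it, $w$ and $w_c$ are bounded away from zero, and $\mu$ and $\lambda$ vanish. As the sequence was arbitrary, $c_0$ and $\rho$ exist. □

On the set in (1.3), the right-hand side of (6.3) is zero. So (6.3) contains the announced substitute for (1.3).

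**Theorem 6.2.** *Assume (A.i)–(A.iii), (B.i), and (B.ii). Let $u^*$ be strongly stationary and satisfy (S) at every point of $\Sigma$. There is $\kappa\ge0$, determined by $\Omega,\psi,u^*,g'(y^*)$, such that for all $h\in L^2(\Omega)$*

$$J(u^*+h)-J(u^*)\ge\tfrac14\|h\|^2+r_g(y^*,e)-\tfrac\kappa2\|e\|^2,\qquad e=y^*-S(u^*+h).\tag{6.4}$$

*Every stationary point of $(\mathrm P_c)$ with $c\ge c_0$ and $\|u_c-u^*\|\le\rho$ satisfies, for all $h\in L^2(\Omega)$,*

$$J_c(u_c+h)-J_c(u_c)\ge\tfrac14\|h\|^2+r_g(y_c,e)-\tfrac\kappa2\|e\|^2,\qquad e=y_c-S_c(u_c+h).\tag{6.5}$$

*Proof.* By (6.2), $\mu-Y\cdot\nabla\lambda+C\lambda$ is a nonnegative measure on $\Lambda$, where $e\ge0$. With (1.6) and (1.7) we obtain

$$\begin{aligned}(p,\tilde\lambda)+\langle\mu,e\rangle&\ge-(\tilde\lambda,Y\cdot\nabla w)-(\lambda,Y\cdot\nabla e)-C(\lambda,e)-C(\tilde\lambda,w)\\&\ge-C\|h\|(\|e\|+\|\nabla e\|).\end{aligned}$$

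Since $\|\nabla e\|^2\le\|h\|\|e\|$, Young's inequality and (1.5) prove (6.4).

For (6.5), put $\tilde w=w_c+e$ and

$$R=\pi_c(\tilde w)-\pi_c(w_c)-\pi_c'(w_c)e\ge0,\qquad N=e\,\big(\pi_c(w_c)-\pi_c(\tilde w)\big)\ge0.$$

Then $(\Delta-V_c)e=h-R$, and

$$J_c(u_c+h)-J_c(u_c)=\tfrac12\|h\|^2+r_g(y_c,e)+(p_c,R),\qquad\|\nabla e\|^2+\int N=-(h,e).$$

We use Taylor's formula and one integration by parts on the interval between $w_c$ and $\tilde w$. They give the pointwise bound

$$\operatorname{dist}(w_c,I_c)\,R\le\int\pi_c''(s)\,|s-w_c|\,|\tilde w-s|\,ds\le N.$$

The function $D=\int_{w_c}^{\tilde w}(\pi_c(s)-\pi_c(w_c))\,ds$ satisfies $|D|\le N$ and $\nabla D=(h-\Delta e)\nabla e+R\nabla w_c$. Therefore (6.3) implies

$$(p_c,R)\ge(D,\operatorname{div}Y)-(\Delta e-h,Y\cdot\nabla e)-C\int N\ge-C\|h\|(\|e\|+\|\nabla e\|).$$

We conclude as before. □

**Theorem 6.3.** *In the situation of Theorem 6.2, suppose that $g-\frac\kappa2\|\cdot\|^2$ is convex. Then $u^*$ is the unique global solution of (P). For all large $c$, $(\mathrm P_c)$ has a unique global solution $u_c$. The path $c\mapsto u_c\in L^2(\Omega)$ is continuously differentiable, and $\|u_c-u^*\|\le Cc^{-1/2}$.*

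*Proof.* Now $r_g\ge\frac\kappa2\|e\|^2$, so (6.4) proves the first claim. Since $g$ has an affine minorant, global solutions $u_c$ exist and are bounded in $L^2$. Their states are precompact in $L^\infty$, so $u_c=p_c$ is bounded in $L^\infty$. As in [20],

$$\tfrac14\|u_c-u^*\|^2\le J(u_c)-J(u^*)\le J_c(u_c)-J_c(u^*)+C/c\le C/c.$$

Hence (6.5) applies for large $c$. It shows that every stationary point within distance $\rho$ of $u^*$ is the unique global solution, and that $J_c''(u_c)(h,h)\ge\frac12\|h\|^2$. The map $(c,u)\mapsto J_c(u)$ is $C^2$, and the implicit function theorem completes the proof. □

**Corollary 6.4.** *Let $n=2$ and let $u^*$ be strongly stationary. Suppose that there is no $x_0\in\Sigma$ with $\lim_{r\to0}\Theta(x_0,r)=0$. Then (N) holds on $\Sigma$ if and only if $u^*$ is a local solution for some state cost $\tilde g$ that satisfies (A.iii) and $\tilde g'(y^*)=g'(y^*)$.*

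*Proof.* One direction is Theorem 5.3. For the other, (N) now implies (S), and Theorem 6.3 applies to $\tilde g(y)=(b,y)+\frac\kappa2\|y-y^*\|^2$. □

**Remark 6.5.** The constant $\kappa$ is not explicit, and we do not claim that the convexity hypothesis of Theorem 6.3 is a sharp second order condition. For convex $g$ it always holds after adding $\frac\kappa2\|y-y^*\|^2$, which leaves (1.1) and (1.2) unchanged. Singular points with $\Theta\to0$ can occur at solutions, for instance if $p^*=0$. Whether the path exists in their presence is not decided here.

# 7 Examples

## 7.1 Example 1

Let $\Lambda=\bar B_3\setminus(B_1(e_n)\cup B_1(-e_n))$, $d=\operatorname{dist}(\cdot,\Lambda)$, and $\Omega=\{d<\frac12\}$. The set $\Omega\setminus\Lambda$ consists of three spherical shells, two of which touch at $0$. Let $q$ solve $-\Delta q=1$ in each shell with zero boundary values, and set $q=0$ on $\Lambda$. Then

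$$\nu:=\Delta q+1=\chi_\Lambda+|\nabla q|\,\mathcal H^{n-1}|_{\partial\Lambda}.$$

For small $\varepsilon>0$ let $w=0$ on $\Lambda$. In each shell let $w$ be the radial solution of $\Delta w=1-\varepsilon q$ with zero Cauchy data on $\partial\Lambda$. Then $\nabla d\cdot\nabla w\ge d/C$ and $w\ge d^2/C$. Define $\psi$ by $\Delta\psi=1$ in $\Omega$ and $\psi=w$ on $\partial\Omega$, and let $g(y)=\varepsilon\int y$.

The standing assumptions hold. The control $u^*=-\varepsilon q$ is strongly stationary, with $y^*=\psi-w$, $\lambda=\chi_\Lambda$, and $\mu=-\varepsilon\nu$. We have $\Sigma=\{0\}$, and (N) fails at $0$.

**Proposition 7.1.** *If $n=2$, then $u^*$ is not a local solution, however small $\varepsilon$ is. If $n=3$ and $\varepsilon$ is small, then $u^*$ is the unique global solution.*

*Proof.* The first claim is Theorem 5.3. Let $n=3$. By (1.5),

$$J(u^*+h)-J(u^*)=\tfrac12\|h\|^2-\varepsilon G,\qquad G=(q,\tilde\lambda)+\int e\,d\nu.$$

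It suffices to prove $G\le C\|h\|^2$ with $C$ independent of $\varepsilon$. Since $G=(q,h)+(1,e)\le C\|h\|$, we may assume that $h\ne0$ is small.

*Step 1: an inequality on spheres.* Let $m(r)^2=\operatorname{avg}_{\partial B_r}e^2$. There is $\delta>0$ such that

$$\int_{\partial B_r}\big(|\nabla e|^2+\lambda e\big)\ge\frac3{2r^2}\int_{\partial B_r}e^2\qquad\text{whenever }r\le\tfrac14\text{ and }m(r)\le\delta r^3.\tag{7.1}$$

Indeed, $\Lambda\cap\partial B_r$ is an equatorial band of relative area $r/2$. If (7.1) fails, then $e(r\,\cdot)/m(r)$ has Rayleigh quotient below $3/2$ on the unit sphere, and its mean modulus on the band is at most $3\delta$. Letting $\delta\to0$ produces a nonzero $H^1$ function that vanishes on the equator and has Rayleigh quotient at most $3/2$. But the first Dirichlet eigenvalue of the hemisphere is $2$.

*Step 2: a weighted estimate.* Let $r_0$ be the smallest number in $[\|h\|^{2/5},\frac18]$ such that $m(r)\le\delta r^3$ on $[r_0,\frac14]$. Put

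$$\omega=(r_0^2+|x|^2)^{-1},\qquad\mathcal E=\int\omega\,(|\nabla e|^2+\lambda e).$$

We have $\Delta\omega\le0$ in $B_{r_0}$, and $\frac12\Delta\omega\le\omega/|x|^2$ everywhere. Testing the equation for $e$ with $\omega e$ and using (7.1) gives

$$\mathcal E\le\tfrac12\int e^2\Delta\omega-(h,\omega e)\le\tfrac23\mathcal E+C\|h\|^2+\|h\|\|\omega e\|.$$

By (7.1) and Poincaré's inequality in $B_{2r_0}$, $\|\omega e\|^2\le C(\mathcal E+\|h\|^2)$. Hence $\mathcal E+\|\omega e\|^2\le C\|h\|^2$. The trace inequality now gives $m(r_0)^2\le Cr_0\|h\|^2$. Either $r_0=\|h\|^{2/5}$ or $m(r_0)=\delta r_0^3$, and in both cases $r_0^{5/2}\le C\|h\|$.

*Step 3: the bound for $G$.* Let $\theta$ be a cut-off function for $B_{r_0}$ in $B_{2r_0}$. Testing the equation for $e$ with $\theta q$ and using $q\le C|x|$, we find

$$(\theta q,\tilde\lambda)+\int\theta e\,d\nu=(\theta q,h)-(2\nabla\theta\cdot\nabla q+q\Delta\theta-\theta,\,e)\le Cr_0^{5/2}(\|h\|+\|\omega e\|)\le C\|h\|^2.$$

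On the shells let $Y=(1-\theta)\chi(d)\nabla d$, where $\chi\ge0$ is smooth, equals one on $[0,\frac14]$, and vanishes near $\frac12$. Extend $Y$ into $\Lambda$ by multiplying the two inner radial fields by cut-off functions of $x_3/|x|^2$, and the outer one by a cut-off function of $|x|$. Since $B_1(\pm e_3)=\{\pm x_3/|x|^2>\frac12\}$, this can be done with $|Y|\le C$ and $|DY|\le C\omega$. The divergence theorem on $\Lambda$ and (1.7) give

$$\int_{\partial\Lambda}(1-\theta)e\,d\mathcal H^2+(\tilde\lambda,Y\cdot\nabla w)\le C\mathcal E+C\|h\|^2\le C\|h\|^2.$$

Both terms on the left are nonnegative, and $(1-\theta)q\le C(Y\cdot\nabla w+w)$. Together with (1.6), this bounds the remaining part of $G$. □

## 7.2 Example 2

Let $\Omega=\{\frac12<|x|<\frac32\}$ and $\Lambda=\partial B_1$. Choose a radial function $p$ with $|p|\le\frac12$ that is smooth on both closed shells and vanishes on $\Lambda\cup\partial\Omega$. Require $\partial_rp(1+)>\partial_rp(1-)>0$. Let $b=\Delta p$ off $\Lambda$, and let $w$ be the radial solution of $\Delta w=1+p$ with zero Cauchy data on $\Lambda$. Define $\psi$ and $y^*$ from $w$ as in Example 1, and take the tracking-type cost $g(y)=(b,y)+\frac\kappa2\|y-y^*\|^2$.

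Then $\lambda=0$ and $\mu$ is a positive multiple of the surface measure on $\Lambda$, so $u^*=p$ is strongly stationary. Every contact point is singular, and the adjoint state changes sign at each of them. Nevertheless (S) holds, and Theorem 6.3 yields the path for all sufficiently large $\kappa$.
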